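\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}

\title{The Minimax Sample Complexity of\\ Fault-Tolerant Federated Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Federated Reinforcement Learning} (FRL) pools the experience of $K$ agents. A fraction $\alpha<1/2$ of them may be Byzantine, and the faulty set may change in every round. Fan et al.\ showed that $O((K^{-2/3}+\alpha^{4/3})\epsilon^{-5/3})$ trajectories per agent suffice to find a policy with $\E\|\nabla J\|^2\le\epsilon$. For policy classes with bounded log-derivatives, we determine the optimal number up to logarithmic factors. It is
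\[
\frac{1}{K\epsilon^{3/2}}+\frac{\alpha^2}{\epsilon^{3/2}}+\frac{\alpha}{\epsilon}.
\]
Our algorithm attains the first two terms without logarithms. It needs no assumption on importance weights, no sampling at the server and no memory at the agents. The lower bound is information-theoretic. It holds for every protocol, in logarithmic dimension, even if the policy class is known and raw trajectories may be shared.
\end{abstract}

\section{Introduction}

In many applications of reinforcement learning (RL), trajectories are the scarce resource. Agents that face the same task can divide the cost of collecting them by training one policy through a central server. The server must then rely on reports that it cannot check, some of which come from broken or hostile agents. We ask how many trajectories each participant needs under these conditions.

Fan et al.~\cite{fan} posed this problem with $K$ agents, of which an $\alpha$-fraction may be Byzantine in any given round. Their algorithm, FedPG-BR, reaches $\E\|\nabla J\|^2\le\epsilon$ with $O((K^{-2/3}+\alpha^{4/3})\epsilon^{-5/3})$ trajectories per agent. Jordan et al.~\cite{jordan} later reported $O((\sqrt{\alpha/K}+1/K)\epsilon^{-3/2})$ for ByzPG. Both methods let the trusted server sample all the variance-reducing corrections. Both also assume a bound on the variance of the importance weights between every pair of policies. Ganesh et al.~\cite{ganesh} avoid these two requirements and obtain the factor $1/K+\alpha^2$, up to logarithms, for global convergence with Fisher-non-degenerate policies. Their method keeps a momentum vector at each agent and is analyzed for a fixed faulty set.

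Two questions remain. The first is whether variance reduction can be delegated to agents when faults move. An adversary that visits each agent in turn can ruin all locally stored momentum. If the server instead accumulates the agents' corrections, it also accumulates the bias hidden in them. The second question is what the faults must cost. A short fault bias at one iterate need not translate into a lower bound, since a protocol can reuse trajectories, run local updates, assign unequal workloads, or check reports against the server's own samples.

\textbf{Contributions.} We answer both questions.
\begin{enumerate}
\item[(a)] We give an algorithm, FedPG-Tree, that uses
\[
O\Big(1+\frac1{K\epsilon^{3/2}}+\frac{\alpha^2}{\epsilon^{3/2}}+\frac{\alpha\log^2(1/\epsilon)}{\epsilon}\Big)
\]
trajectories per agent (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). This improves the exponents of $\epsilon$, $K$ and $\alpha$ in \cite{fan}, under fewer assumptions and against a stronger adversary.
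\item[(b)] We prove that all three $\epsilon$-dependent terms are necessary up to logarithms, unless the server draws about as many trajectories as it would need to solve the problem alone (Theorem~\ref{thm:lower}).
\end{enumerate}
Section~\ref{sec:setting} presents the model and the algorithm, and Section~\ref{sec:results} states the results. The appendices contain the proofs.

\section{Background}

\textbf{Policy gradient.} We consider an episodic Markov decision process (MDP) with horizon $H$, discount factor $\gamma\in(0,1)$ and rewards $\mathcal R(s,a)\in[0,R]$. A policy $\pi_\theta$, $\theta\in\R^d$, induces a law $p(\cdot|\theta)$ on trajectories $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1})$. Its value is $J(\theta)=\E\sum_{h<H}\gamma^h\mathcal R(s_h,a_h)$. The REINFORCE and GPOMDP estimators \cite{williams,baxter} have the form
\begin{equation}\label{eq:g}
g(\tau|\theta)=\sum_{h<H}c_h(\tau)\nabla\log\pi_\theta(a_h|s_h),\qquad 0\le c_h(\tau)\le \frac R{1-\gamma},
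\end{equation}
and have mean $\nabla J(\theta)$ under $p(\cdot|\theta)$.

\textbf{Variance reduction.} Recursive estimators such as SPIDER \cite{spider} track the gradient by adding estimates of its increments. For a single RL agent they give the rate $O(\epsilon^{-3/2})$ \cite{xu}. Paczolay et al.~\cite{paczolay} obtain this rate without an assumption on importance weights by sampling from a mixture of two policies, and we use their device. Arranging the increments along a binary tree is an idea from private optimization \cite{asi,arora}, where it limits the accumulation of privacy noise. We use it to limit the accumulation of bias.

\textbf{Fault tolerance.} Faults that move between machines were introduced in \cite{oy}. Dorfman et al.~\cite{dorfman} study them for stochastic gradient descent. Estimating a mean from batches of size $b$, an $\alpha$-fraction of which are corrupted, incurs an error of order $\alpha/\sqrt b$ \cite{qv,yin}. This is the source of the $\alpha^2$ terms in the convex bounds of \cite{alistarh}.

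\textbf{Lower bounds.} The rate $\epsilon^{-3/2}$ is optimal for stochastic gradient oracles \cite{arjevani} and for black-box policy gradient feedback \cite{paczolay}. Shi et al.~\cite{shi} prove non-convex Byzantine lower bounds for methods that see the agents only through a robust aggregator. These results restrict the learner's access to the data, whereas ours does not.

\section{Federated reinforcement learning with moving faults}\label{sec:setting}

\subsection{Problem statement}

A trusted server and $K$ agents hold independent copies of an unknown MDP. The policy class is known. A \emph{protocol} is a sequence of steps of two kinds. In a \emph{server step}, the server draws one trajectory. In a \emph{round}, the server sends each agent $k$ a message and an integer quota $b_k\ge0$, and the agent draws $b_k$ trajectories and replies. Behavior policies, messages and computations are arbitrary. They may be randomized, and they may adapt to everything the acting party has seen. At the end, the server outputs $\hat\theta$. The goal is $\E\|\nabla J(\hat\theta)\|^2\le\epsilon$.

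In each round, an adversary selects at most $f=\alpha K$ agents and overwrites their replies and their memory. Here $f<K/2$ is a known integer. The adversary knows the MDP and the entire past. It may inspect all trajectories of the current round before it selects. It cannot corrupt the server or foresee later randomness. This includes the adversary of \cite{fan}.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\Pi_\rho$ for projection onto the centered ball of radius $\rho$. The number $\Delta$ is any upper bound on $\sup J-J(\theta_0)$, such as $R/(1-\gamma)$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log(K/\epsilon)$.

\subsection{Technical challenges}

\emph{Distribution shift.} An increment $\nabla J(\theta)-\nabla J(\theta')$ involves two trajectory laws. Following \cite{paczolay}, an agent picks one of the two policies by a fair coin, draws $\tau$, and computes
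\begin{equation}\label{eq:diff}
g(\tau|\theta,\theta')=g(\tau|\theta)-g(\tau|\theta')+\tanh\Big(\frac12\sum_{h<H}\log\frac{\pi_\theta(a_h|s_h)}{\pi_{\theta'}(a_h|s_h)}\Big)\big(g(\tau|\theta)+g(\tau|\theta')\big).
\end{equation}

\emph{Accumulating bias.} The usual analysis of a recursive estimator adds the variances of its increments. Adversarial errors can all point the same way, so their norms add instead. We therefore express each gradient through only logarithmically many increments.

\emph{Aggregation at the optimal rate.} Each increment must be estimated with error of order $(K^{-1/2}+\alpha)/\sqrt b$, in any dimension and for every batch size $b\ge1$. A filter wide enough to keep every honest batch mean, as in \cite{fan}, loses a logarithm. We change what the agents send, so that honest messages are bounded and have a known relation to the mean.

\subsection{Algorithm description}

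FedPG-Tree (Algorithm~\ref{alg:main}) estimates the gradient afresh every $2^q$ iterations. At any other iteration $t$, it clears the lowest nonzero binary digit of $t$ to obtain an earlier index $s$, and it estimates the increment from $\theta_s$ to $\theta_t$. Long increments are rare and are estimated with high relative accuracy:
\begin{equation}\label{eq:delta}
\delta_q=2^{-q},\qquad \delta_l=2^{-l}\Big(\frac{2^{-(q-l)/3}}{16}+\frac1{4q}\Big)\quad(0\le l<q).
\end{equation}
The constants $L$ and $\sigma$ are defined in Section~\ref{sec:results}.

\begin{algorithm}[h]
\caption{FedPG-Tree}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta_0$, number of iterations $T$, depth $q\ge1$
\FOR{$t=0$ \textbf{to} $T-1$}
\STATE $l\leftarrow$ the largest integer in $\{0,\dots,q\}$ such that $2^l$ divides $t$ (the \emph{level} of $t$)
\IF{$l=q$}
\STATE $v_t\leftarrow\textbf{Aggregate}(g(\cdot|\theta_t),\ \sigma,\ \delta_q)$
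\ELSE
\STATE $s\leftarrow t-2^l$; \quad $v_t\leftarrow v_s+\textbf{Aggregate}(g(\cdot|\theta_t,\theta_s),\ 2L\|\theta_t-\theta_s\|,\ \delta_l)$
\ENDIF
\STATE $\theta_{t+1}\leftarrow\theta_t+v_t/(2L)$
\ENDFOR
\STATE \textbf{Output:} $\hat\theta$ drawn uniformly from $\theta_0,\dots,\theta_{T-1}$
\end{algorithmic}
\end{algorithm}

The subroutine $\textbf{Aggregate}(X,\Lambda,\delta)$ (Algorithm~\ref{alg:agg}) estimates the mean $\mu$ of a random vector with $\|X-\mu\|\le\Lambda$ to accuracy $\delta\Lambda$. One sample of $X$ costs one trajectory. The subroutine takes two rounds, in each of which a committee of $m$ agents draws $b$ samples apiece, where
\begin{equation}\label{eq:mb}
\nu=\frac2{1-2\alpha},\quad u=\frac{96\nu}\delta,\quad m=\min\{K,\lceil u^2+uf\rceil\},\quad b=\Big\lceil u^2\max\Big\{\frac1m,\frac{f^2}{m^2}\Big\}\Big\rceil .
\end{equation}
Each committee consists of the next $m$ agents in cyclic order. If $\theta_t=\theta_s$, the call simply returns $0$.

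The first round finds a rough center $c$ by the geometric median, as in \cite{minsker,csx}. In the second round, each sample turns a vector in $\R^{1+d}$ through a small angle. The final vector has bounded length, which limits what a faulty agent can do. Its last $d$ coordinates have expectation exactly $\Psi_b((\mu-c)/r)$, where
\[
\Psi_b(w)=\psi_b(\|w\|)\frac{w}{\|w\|},\qquad \psi_b(x)=\operatorname{Im}(1+\mathrm ix/b)^b,\qquad \Psi_b(0)=0 .
\]
The server inverts $\Psi_b$ on the unit ball by solving one monotone scalar equation. Reading a mean from an accumulated phase is reminiscent of quantum mean estimation \cite{ko}.

\begin{algorithm}[h]
\caption{$\textbf{Aggregate}(X,\Lambda,\delta)$}\label{alg:agg}
\begin{algorithmic}[1]
\STATE Set $m,b$ by \eqref{eq:mb}, and $r\leftarrow4\nu\Lambda/\sqrt b$
\STATE \emph{Round 1:} each committee member sends the average of $b$ samples of $X$
\STATE $c\leftarrow$ a minimizer of the sum of distances to the $m$ replies
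\STATE \emph{Round 2:} each committee member starts from $(a,Y)=(1,0)\in\R\times\R^d$
\FOR{$i=1$ \textbf{to} $b$}
\STATE it draws a fresh $X_i$, sets $\xi_i=(X_i-c)/(br)$, and updates $(a,Y)\leftarrow(a-\langle\xi_i,Y\rangle,\ Y+a\xi_i)$
\ENDFOR
\STATE It sends $Y$; the server applies $\Pi_3$ to each reply and averages the results to get $\bar Y$
\STATE \textbf{Return:} $\hat\mu=c+r\,\Psi_b^{-1}(\Pi_{\psi_b(1)}\bar Y)$
\end{algorithmic}
\end{algorithm}

Every reply is a vector in $\R^d$, and no agent keeps information from one round to the next.

\section{Theoretical results}\label{sec:results}

We need only one of the three assumptions of \cite{fan}.

\begin{assumption}[Bounded log-derivatives]\label{ass}
For all $\theta,s,a$, we have $\|\nabla_\theta\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2_\theta\log\pi_\theta(a|s)\|\le M$.
\end{assumption}

\begin{proposition}[Bounded estimators]\label{prop:est}
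Let $C_g=HGR/(1-\gamma)$ and $L=HR(M+HG^2)/(1-\gamma)$. Under Assumption~\ref{ass}, $\|g(\tau|\theta)\|\le C_g$. The estimator \eqref{eq:diff} has mean $\nabla J(\theta)-\nabla J(\theta')$ and norm at most $L\|\theta-\theta'\|$. In particular, $J$ is $L$-smooth.
\end{proposition}

Let $\sigma>0$ be any uniform bound on $\|g(\tau|\theta)-\nabla J(\theta)\|$. The choice $\sigma=2C_g$ is always valid.

\begin{theorem}[Convergence of FedPG-Tree]\label{thm:main}
Under Assumption~\ref{ass}, for every $\alpha<1/2$ and every adversary, Algorithm~\ref{alg:main} satisfies
\[
\E\|\nabla J(\hat\theta)\|^2\le\frac{4L\Delta}T+\frac{2\sigma^2}{4^q}.
\]
The server draws no trajectories. For an absolute constant $C$, each agent draws at most
\[
1+\frac{C}{(1-2\alpha)^2}\Big[\Big(\frac1K+\alpha^2\Big)(4^q+2^qT)+\alpha(2^q+q^2T)\Big].
\]
\end{theorem}

\begin{corollary}[Sample complexity of FedPG-Tree]\label{cor:main}
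Treat $L,\Delta,\sigma$ as constants, and let $\alpha$ be bounded away from $1/2$. To reach $\E\|\nabla J(\hat\theta)\|^2\le\epsilon$, the following numbers of trajectories per agent suffice:
\begin{enumerate}
\item[(i)] $O\big(1+\frac1{K\epsilon^{3/2}}+\frac{\alpha^2}{\epsilon^{3/2}}+\frac{\alpha\log^2(1/\epsilon)}\epsilon\big)$ in general;
\item[(ii)] $O\big((\frac1K+\alpha^2)\epsilon^{-3/2}\big)$ if $K\le1/(\epsilon\log^4(1/\epsilon))$.
\end{enumerate}
If the server may sample and is charged like an agent, these bounds hold uniformly over $\alpha<1/2$.
\end{corollary}

Write $\beta=1/K+\alpha^2$. The bound of \cite{fan} is of order $\beta^{2/3}\epsilon^{-5/3}$. It uses batches of size about $\beta/\epsilon$, so it concerns $\epsilon\lesssim\beta$. In this range our main term is smaller by the factor $\beta^{1/3}\epsilon^{1/6}$. Our other two terms are an $O(\sqrt\epsilon\log^2(1/\epsilon))$ fraction of that bound. We do use more communication, namely $O(1/\epsilon)$ rounds, because our server takes no steps on data of its own.

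The next theorem shows that no further polynomial improvement is possible under Assumption~\ref{ass}.

\begin{theorem}[Lower bound for all protocols]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\ell=\ln(K/\epsilon)$ and $0<\epsilon\le\min\{1/3,c\ell^{-7}\}$. There is a policy class with $G=M=1$ and $d\le C\ell$, and a finite family of three-state MDPs with $H=2$, $R=1$ and $\gamma=1/2$, as follows.

Suppose that, on each of these MDPs and against every adversary, a protocol achieves $\E\|\nabla J(\hat\theta)\|^2\le\epsilon$, while in expectation the server draws at most $n_0$ trajectories and the agents together draw at most $Kn$. Then
\[
n_0\ge\frac c{\ell^{10}\epsilon^{3/2}}\qquad\text{or}\qquad n\ge\frac c{\ell^{10}}\Big(\frac1{K\epsilon^{3/2}}+\frac{\alpha^2}{\epsilon^{3/2}}+\frac\alpha\epsilon\Big).
\]
This holds even if the adversary must choose the faulty set from the round's quotas, before any trajectory of that round is drawn. If in each round all $K$ quotas are equal, it holds for purely random faults: each agent fails independently with probability $\alpha/2$ in each round, and a round with more than $f$ failures is left uncorrupted.
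\end{theorem}

Thus the speedup from federation stops growing at about $K=1/\alpha^2$ agents. A sampling server does not change this unless it does essentially the whole job. Neither does sharing raw trajectories.

The last part of Theorem~\ref{thm:lower} leaves one case open: the quotas are unequal and the faults cannot react to them. There the classical device of random committees \cite{bracha} helps.

\begin{proposition}[Faults that cannot react]\label{prop:committee}
In the setting of Corollary~\ref{cor:main}, suppose that the faulty set of each round is fixed before the server tosses its coins for that round. Then Algorithm~\ref{alg:main}, with random committees of suitable sizes, reaches $\E\|\nabla J(\hat\theta)\|^2\le\epsilon$. The server draws nothing, and the expected load of the busiest agent is $\tilde O\big(1+\frac1{K\epsilon^{3/2}}+\frac{\alpha^2}\epsilon\big)$.
\end{proposition}

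\begin{table}[h]
\centering\small
\caption{Trajectories per agent for $\E\|\nabla J\|^2\le\epsilon$, omitting an additive $1$.}\label{tab}
\begin{tabular}{llcc}
\toprule
METHOD & COMPLEXITY & SERVER SAMPLES & WEIGHT ASSUMPTION\\
\midrule
FedPG-BR \cite{fan} & $O((K^{-2/3}+\alpha^{4/3})\epsilon^{-5/3})$ & yes & yes\\
ByzPG \cite{jordan} & $O((K^{-1}+\sqrt{\alpha/K})\epsilon^{-3/2})$ & yes & yes\\
\midrule
Corollary~\ref{cor:main} & $O((K^{-1}+\alpha^2)\epsilon^{-3/2})+\tilde O(\alpha/\epsilon)$ & no & no\\
Theorem~\ref{thm:lower} & $\tilde\Omega((K^{-1}+\alpha^2)\epsilon^{-3/2}+\alpha/\epsilon)$ & allowed, charged & no\\
\midrule
Proposition~\ref{prop:committee} & $\tilde O(K^{-1}\epsilon^{-3/2}+\alpha^2/\epsilon)$ & no & no\\
\bottomrule
\end{tabular}
\end{table}

In Table~\ref{tab}, the expression reported for ByzPG lies below our lower bound when $\alpha\gg K^{-1/3}$. It rests on an importance-weight assumption and on a sampling server. By Theorem~\ref{thm:lower}, under Assumption~\ref{ass} alone such a count requires $\tilde\Omega(\epsilon^{-3/2})$ server trajectories. When the honest sets are prescribed in advance, Proposition~\ref{prop:committee} improves on ByzPG up to logarithms. It removes the term $\sqrt{\alpha/K}\,\epsilon^{-3/2}$, and its term $\alpha^2/\epsilon$ is below the batch size $(\alpha+1/K)/\epsilon$ that the guarantee of \cite{jordan} requires.

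\section{Conclusion and future work}

Under Assumption~\ref{ass}, the per-agent cost of fault-tolerant federated policy optimization is now known in $\epsilon$, $K$ and $\alpha$ up to logarithms. We have not optimized those logarithms, the dependence on the horizon, or the number of rounds, and we report no experiments. Our hard instances do not have uniformly bounded importance-weight variance, so the lower bound does not exclude faster rates on that smaller class. Heterogeneous agents are another natural next step.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{One call.} Consider the parameters \eqref{eq:mb} with $\delta\le1$. If $m<K$, then $b=1$ and $f/m\le1/u\le1/4$. If $m=K$, then $f/m=\alpha$. In both cases $1-2f/m\ge1/\nu$ and $(m^{-1/2}+f/m)/\sqrt b\le2/u$. Lemma~\ref{lem:agg} therefore gives, conditionally on the past,
\begin{equation}\label{eq:call}
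\E\|\hat\mu-\mu\|^2\le\delta^2\Lambda^2 .
\end{equation}
By Proposition~\ref{prop:est}, the values of $\Lambda$ used in Algorithm~\ref{alg:main} are valid. The almost sure bound in Lemma~\ref{lem:agg} shows inductively that each $v_t$ is bounded. Hence $V=\sum_{t<T}\E\|v_t\|^2$ is finite.

\textbf{Tracking error.} Let $\zeta_s$ be the error of the call at iteration $s$, and let $e_t=v_t-\nabla J(\theta_t)$. If $t$ has level $q$, then $e_t=\zeta_t$. If $t$ has level $l<q$, then $e_t=\zeta_t+e_{t-2^l}$, and $t-2^l$ has a higher level. Unrolling gives $e_t=\sum_{l=0}^qe_{t,l}$, where $e_{t,l}=\zeta_s$ if $s=2^l\lfloor t/2^l\rfloor$ has level $l$, and $e_{t,l}=0$ otherwise.

For $s$ of level $l<q$, \eqref{eq:call} and the Cauchy--Schwarz inequality give
\[
\E\|\zeta_s\|^2\le4L^2\delta_l^2\,\E\|\theta_s-\theta_{s-2^l}\|^2\le2^l\delta_l^2\sum_{i=s-2^l}^{s-1}\E\|v_i\|^2 .
\]
These ranges of $i$ are disjoint for distinct $s$ of level $l$, and each $s$ serves at most $2^l$ values of $t$. Thus $\sum_t\E\|e_{t,l}\|^2\le4^l\delta_l^2V$. At the top level, $\sum_t\E\|e_{t,q}\|^2\le T\sigma^24^{-q}$. Since $\sum_{j\ge1}2^{-j/3}<4$, we have $\sum_{l<q}2^l\delta_l\le1/2$. Minkowski's inequality now yields
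\begin{equation}\label{eq:track}
\sum_{t<T}\E\|e_t\|^2\le\Big(\sqrt T\sigma2^{-q}+\frac{\sqrt V}2\Big)^2\le\frac{2T\sigma^2}{4^q}+\frac V2 .
\end{equation}

\textbf{Ascent.} By $L$-smoothness and the identity $2\langle\nabla J(\theta_t),v_t\rangle=\|\nabla J(\theta_t)\|^2+\|v_t\|^2-\|e_t\|^2$,
\[
J(\theta_{t+1})\ge J(\theta_t)+\frac1{4L}\Big(\|\nabla J(\theta_t)\|^2+\frac12\|v_t\|^2-\|e_t\|^2\Big).
\]
Sum over $t$, take expectations and insert \eqref{eq:track}. The terms in $V$ cancel, leaving $\sum_t\E\|\nabla J(\theta_t)\|^2\le4L\Delta+2T\sigma^24^{-q}$.

\textbf{Cost.} A call uses $2mb$ trajectories. If $m<K$, then $mb=m\le2u^2+uf$. If $m=K$, then $mb\le m+u^2(1+\alpha^2K)$. In both cases
\[
mb\le3u^2(1+\alpha^2K)+u\alpha K .
\]
There are at most $1+T/2^q$ calls of level $q$, and at most $T/2^l$ calls of level $l<q$. Using the first and the second summand of \eqref{eq:delta}, respectively,
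\begin{align}
\sum_{\rm calls}\delta^{-2}&\le4^q+2^qT+256\,T\sum_{l<q}2^l\,2^{2(q-l)/3}\le4^q+1025\cdot2^qT,\label{eq:sum2}\\
\sum_{\rm calls}\delta^{-1}&\le2^q+T+4q^2T.\notag
\end{align}
Rounds with $m=K$ load all agents equally. The other rounds hand out single trajectories in cyclic order. So each load is at most $1$ plus the average load, which gives the stated bound.\qed

\section{Proofs of Corollary~\ref{cor:main} and Proposition~\ref{prop:committee}}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Take $T=\lceil8L\Delta/\epsilon\rceil$ and $q=\max\{1,\lceil\log_2(2\sigma/\sqrt\epsilon)\rceil\}$ in Theorem~\ref{thm:main}. This gives (i). Under the condition in (ii), $1/K+\alpha^2\ge2\alpha/\sqrt K\ge2\alpha\sqrt\epsilon\log^2(1/\epsilon)$ and $K\epsilon^{3/2}=O(1)$, so the other terms are absorbed. For the last claim, if $\alpha>1/4$ the server runs the algorithm alone, with $K=1$ and $f=0$. This costs $O(\epsilon^{-3/2})=O(\alpha^2\epsilon^{-3/2})$.
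\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:committee}]
It suffices to reach accuracy $2\epsilon$. Keep $T,q,\nu,u$ as above, and let $\lambda=\max\{1,\ln(2TC_g^2/\epsilon)\}$. In every round, draw a fresh uniformly random committee, with
\[
m=\min\big\{K,\lceil4\nu^2\lambda+\min\{u^2,\alpha^{-2}\}\rceil\big\},\qquad b=\lceil4u^2(\alpha^2+\lambda/m)\rceil .
\]
Set $\phi=\alpha$ if $m=K$, and $\phi=\alpha+\sqrt{\lambda/m}$ otherwise. Then $1-2\phi\ge1/\nu$ and $(m^{-1/2}+\phi)/\sqrt b\le2/u$. By Hoeffding's inequality for sampling without replacement, a committee has more than $\phi m$ faulty members with probability at most $e^{-2\lambda}$.

Modify the adversary so that it abstains in such rounds. Then \eqref{eq:call} holds, and Appendix~\ref{app:main} gives accuracy $\epsilon$. The modification changes the run with probability at most $2Te^{-2\lambda}\le\epsilon/C_g^2$. Since $\|\nabla J\|\le C_g$, the original run has accuracy $2\epsilon$.

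We have $m=O(\lambda u^2)$ and $\alpha^2m=O(\lambda)$, so $mb=O(\lambda u^2)$. By \eqref{eq:sum2}, each agent has mean load $\bar n=\tilde O(K^{-1}\epsilon^{-3/2})$. Also, $1/m\le1/K+u^{-2}+\alpha^2$ and $\delta_l\ge2^{-q}/16$. So every batch has size at most $b_*=\tilde O(1+(1/K+\alpha^2)/\epsilon)$. The load $n_k$ of agent $k$ is a sum of independent variables in $[0,b_*]$, whence $\E e^{n_k/b_*}\le e^{2\bar n/b_*}$. Jensen's inequality gives $\E\max_kn_k\le2\bar n+b_*\ln K$.
\end{proof}

\section{More on the aggregation step}

\begin{lemma}\label{lem:agg}
Run Algorithm~\ref{alg:agg} with any $m,b\ge1$, and let $\|X-\mu\|\le\Lambda$ almost surely. Suppose that at most $\phi m$ replies are altered in each round, where $1-2\phi\ge1/\nu$. Then $\|\hat\mu-\mu\|\le6\nu\Lambda$ almost surely, and
\[
\big(\E\|\hat\mu-\mu\|^2\big)^{1/2}\le\frac{48\nu\Lambda}{\sqrt b}\Big(\frac1{\sqrt m}+\phi\Big).
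\]
\end{lemma}

\begin{proof}
\emph{The decoder.} For $x\in[0,1]$, the number $(1+\mathrm ix/b)^{b-1}$ has modulus at least $1$ and argument in $[0,1]$. Its real part is $\psi_b'(x)$, so $\psi_b'(x)\ge\cos1>1/2$. Thus $\Psi_b$ maps the unit ball bijectively onto the ball of radius $\psi_b(1)$. Its Jacobian at $w$ is symmetric, with eigenvalues $\psi_b'(\|w\|)$ and $\psi_b(\|w\|)/\|w\|$. Both are at least $1/2$. Integrating along segments shows that $\Psi_b^{-1}$ is $2$-Lipschitz.

\emph{Round 1.} Let $\bar X_1,\dots,\bar X_m$ be the replies before alteration. Moving a point from $\mu$ to $c$ increases its distance to an unaltered reply by at least $\|c-\mu\|-2\|\bar X_k-\mu\|$. It decreases the distance to an altered reply by at most $\|c-\mu\|$. Since $c$ minimizes the sum of distances,
\[
\|c-\mu\|\le Z:=\frac{2\nu}m\sum_{k=1}^m\|\bar X_k-\mu\| .
\]
The variable $Z$ does not depend on the adversary's choices in this call. From $\E\|\bar X_k-\mu\|^2\le\Lambda^2/b$ we get $\E Z\le r/2$ and $\operatorname{Var}Z\le r^2/(4m)$.

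We always have $\|\hat\mu-\mu\|\le Z+r\le6\nu\Lambda$. On the event $Z>r$, we have $Z+r\le2Z\le4(Z-\E Z)$. So this event contributes at most $2r/\sqrt m$ to the root mean square error.

\emph{Round 2.} Condition on a first round with $Z\le r$. Then $w=(\mu-c)/r$ lies in the unit ball. The $\xi_i$ are independent, with $\E\xi_i=w/b$ and $\|\xi_i\|\le(\Lambda+r)/(br)\le5/(4\sqrt b)$. One update increases $a^2+\|Y\|^2$ by
\[
\langle\xi_i,Y\rangle^2+a^2\|\xi_i\|^2\le\|\xi_i\|^2(a^2+\|Y\|^2).
\]
Hence an unaltered reply has norm at most $e^{25/32}<3$, and $\Pi_3$ leaves it unchanged.

By independence, $\E(a,Y)$ follows the same recursion with $w/b$ in place of $\xi_i$. On the plane spanned by $(1,0)$ and $(0,w/\|w\|)$, this recursion is multiplication by $1+\mathrm i\|w\|/b$. Therefore $\E Y=\Psi_b(w)$, which also holds when $w=0$.

The average of the $m$ replies before alteration is within $3/\sqrt m$ of $\Psi_b(w)$ in root mean square. Alteration followed by $\Pi_3$ moves this average by at most $6\phi$, whichever agents are selected. The projection $\Pi_{\psi_b(1)}$ is nonexpansive and fixes $\Psi_b(w)$. So the conditional root mean square error of $\hat\mu$ is at most $2r(3/\sqrt m+6\phi)$. The two contributions sum to at most $12r(m^{-1/2}+\phi)$.
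\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We hide a chain of $D\approx\epsilon^{-1/2}$ random keys in the MDP. Every nearly stationary policy contains the last key. Knowing one key gives a signal of size about $\sqrt\epsilon$ on the next, and the adversary can erase this signal unless a round uses many trajectories. The construction draws on hidden paths \cite{aldous}, chain functions \cite{carmon,arjevani} and periodic extension \cite{hz}. Erasing the signal is a many-hypothesis form of the contamination argument in \cite{cgr,qv}. Auxiliary notation is local to this appendix.

\subsection{The instances}

Fix integers $\kappa\ge1$ and $D\ge2$, to be chosen below. An instance is given by keys $\omega_1,\dots,\omega_D\in\{\pm1\}^\kappa$. Let $d=14\kappa+1$, and write a point of $\R^d$ as $a=(t,w)$ with $t\in\R$. Put $\cl(y)=\min\{1,\max\{0,y\}\}$.

\emph{Cells and registers.} Write $w_i=12n_i+z_i$ with $n_i\in\Z$ and $z_i\in[-6,6)$. The vector $(n_i)$ identifies a \emph{cell}. Let $\varsigma$ be the majority value of $(-1)^{n_i}$, with ties resolved as $+1$. Take the $z_i$ for the first $7\kappa$ indices with $(-1)^{n_i}=\varsigma$, and split them into seven \emph{registers} $x^0,\dots,x^6\in[-6,6]^\kappa$. For $1\le j\le D$, define
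\begin{gather*}
y_{j,i}=\omega_{j,i}\,x^{j\bmod7}_i,\qquad y_j=\min_iy_{j,i},\\
P_j=\cl(y_j),\qquad Q_j=\cl(y_j-2),\qquad U_j=\frac1{12\kappa}\sum_{i=1}^\kappa(y_{j,i}+6).
\end{gather*}
Set $P_0=Q_0=1$ and $U_0=0$. All $P_j,Q_j,U_j$ lie in $[0,1]$. We say that $a$ \emph{hits} key $j$ if $y_j>0$. In that case the signs of its register spell out $\omega_j$. Otherwise $P_j=Q_j=0$.

\emph{The function.} Let $p=\dist(t,2D\Z)\in[0,D]$ and $A(t)=2\dist(t-D,4D\Z)\in[0,4D]$. Define
\begin{align}
\Xi&=A(t)\sum_{j=0}^D\cl(1-|p-j|)\,Q_j+\frac18\sum_{j=1}^D\cl(3-|p-j|)\,(P_{j-1}U_j+P_jU_{j-1}),\label{eq:Xi}\\
\Phi&=\sum_{i=1}^{14\kappa}(-1)^{n_i}\min\{2,\,6-|z_i|\},\notag\\
F&=14D\,\Phi+\dist(t,4D\Z)+\varsigma\,\cl(6-\|z\|_\infty)\,\Xi .\notag
\end{align}
The weights $\cl(1-|p-j|)$ sum to one. The second sum in \eqref{eq:Xi} has at most six nonzero terms. It follows that $0\le\Xi\le4D+2$, and that $|\partial_{w_i}\Xi|\le4D+3$ inside a cell. For almost every $t$, at most two weights in the second sum have nonzero derivative. So the second term of \eqref{eq:Xi} has $t$-derivative at most $1/2$ in absolute value.

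The function $\Phi$ is continuous, and the last term of $F$ vanishes on cell boundaries. Hence $F$ is Lipschitz. Almost everywhere, the last term of $F$ has $w_i$-derivatives bounded by $8D+5\le13D$, and all partial derivatives of $F$ are bounded by $27D$. Also $|F|\le400D\kappa$. Put
\[
\delta=\frac1{1600D\kappa},\qquad B=\delta^{-2},\qquad r=\frac12+\delta F\in\Big[\frac14,\frac34\Big].
\]

\emph{Truncations.} For $1\le j\le D$, define $r^j$ like $r$, but with $P_i=Q_i=0$ for all $i\ge j$. It also takes values in $[1/4,3/4]$. From \eqref{eq:Xi} we read off two facts.
\begin{enumerate}
\item[(T1)] If $a$ hits no key of index at least $j$, then $r^j(a)=r(a)$.
\item[(T2)] The function $r^j$ depends only on $\omega_1,\dots,\omega_j$. It depends on $\omega_j$ only through $P_{j-1}U_j$, so changing $\omega_j$ changes it by at most $\delta/8$.
\end{enumerate}

\emph{The MDP and the policies.} Actions are points of $\R^d$. From the initial state, action $a$ leads to a winning state with probability $r(a)$, and to a losing state otherwise. Both are absorbing. The reward is $1$ in the winning state and $0$ elsewhere. With $H=2$, a trajectory thus amounts to one \emph{query} $a$, answered by a bit with mean $r(a)$.

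In every state, $\pi_\theta$ plays $a=(\theta/\sqrt d+\zeta)/(4\kappa)$, where $\zeta$ has independent standard logistic coordinates. The logistic log-density has first derivative bounded by $1$ and second derivative bounded by $1/2$. So Assumption~\ref{ass} holds with $G=M=1$. With $\bar a(\theta)=\theta/(4\kappa\sqrt d)$, the value is
\begin{equation}\label{eq:J}
J(\theta)=\frac14+\frac\delta2\,\E F\Big(\bar a(\theta)+\frac\zeta{4\kappa}\Big).
\end{equation}

\subsection{Every nearly stationary policy reveals the last key}

\begin{lemma}\label{lem:slope}
Suppose that $\bar a$ does not hit key $D$, and let $\mathcal N=\{a:\|a-\bar a\|_\infty\le1/4\}$. Then some signed coordinate direction $e$ satisfies $\partial_eF\ge1/(96\kappa)$ almost everywhere on $\mathcal N$.
\end{lemma}

\begin{proof}
Suppose that no such direction exists. Bars denote values at $\bar a$, and $\equiv$ denotes equality throughout $\mathcal N$.

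If some $|\bar z_i|\ge17/4$, then $w_i$ stays in one interval $[12n+4,12n+8]$ on $\mathcal N$. There $\partial_{w_i}\Phi$ is constantly $1$ or constantly $-1$. So $\partial_{w_i}F$ has constant sign and size at least $14D-13D$, a contradiction. Hence $\mathcal N$ lies in one cell, $\|z\|_\infty<5$ on it, and
\[
\varsigma F\equiv14D\,\varsigma\Phi+\varsigma\dist(t,4D\Z)+\Xi .
\]
Let $\mathcal C=\{j\in\{0,\dots,D\}:|j-\bar p|<5/4\}$. This is an interval of at least two integers. Only its members contribute to the first sum in \eqref{eq:Xi} on $\mathcal N$.

\emph{Claim.} If $j,j'\in\mathcal C$ are adjacent and $P_j\equiv1$, then $j'=0$ or $\bar y_{j'}>15/4$. In either case $P_{j'}\equiv Q_{j'}\equiv1$.

Indeed, suppose that $j'\ge1$ and $\bar y_{j',i}\le15/4$ for some $i$. Then $y_{j',i}\le4$ on $\mathcal N$. Move in the coordinate direction that increases $y_{j',i}$. This coordinate contributes $\min\{2,6-|y_{j',i}|\}$ to $\varsigma\Phi$, which does not decrease. At fixed $t$, $\Xi$ involves only keys with index in $(p-4,p+3)$. These keys include $j'$ and use distinct registers, so no term of $\Xi$ decreases. Since $|p-\max\{j,j'\}|<3/2$, the term $P_jU_{j'}/8$ has weight one, and it increases at rate $1/(96\kappa)$. This direction, multiplied by $\varsigma$, contradicts our supposition. The claim follows.

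Suppose now that $Q_j\equiv0$ for all $j\in\mathcal C$. Then $0\notin\mathcal C$, so $p>0$ on $\mathcal N$, and $\dist(t,4D\Z)$ has constant slope $\pm1$. The first term of \eqref{eq:Xi} vanishes on $\mathcal N$. So $\partial_tF$ has constant sign and size at least $1/2$, a contradiction.

Thus some $j\in\mathcal C$ has $Q_j>0$ somewhere on $\mathcal N$. Then $P_j\equiv1$, because either $j=0$ or $y_j$ varies by at most $1/2$ on $\mathcal N$. Apply the claim outward from $j$, and then back to $j$ from a neighbor. We find that $Q_i\equiv1$ for every $i\in\mathcal C$, and that $\bar a$ hits every key with index in $\mathcal C$. Therefore $D\notin\mathcal C$ and $p<D$ on $\mathcal N$. The first term of \eqref{eq:Xi} now equals $A(t)$, which has constant slope $\pm2$ on $\mathcal N$. So $\partial_tF$ has constant sign and size at least $2-1-1/2$, again a contradiction.
\end{proof}

The point $\bar a+\zeta/(4\kappa)$ leaves $\mathcal N$ with probability at most $2de^{-\kappa}\le30\kappa e^{-\kappa}$. In the direction given by Lemma~\ref{lem:slope},
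\[
\E\,\partial_eF\Big(\bar a+\frac\zeta{4\kappa}\Big)\ge\frac1{96\kappa}-28D\cdot30\kappa e^{-\kappa}\ge\frac1{200\kappa},
\]
provided $D\le\epsilon^{-1/2}$ and $\kappa=\lceil C_1\ell\rceil$ for a large absolute constant $C_1$. Since $F$ is Lipschitz, we may differentiate \eqref{eq:J} under the expectation. This gives $\|\nabla J(\theta)\|\ge c_1/(D\kappa^{7/2})$ with an absolute constant $c_1\in(0,1)$. Choose
\[
D=\Big\lfloor\frac{c_1}{2\sqrt\epsilon\,\kappa^{7/2}}\Big\rfloor,
\]
which is at least $2$ when $c$ is small enough. We have shown:
\begin{equation}\label{eq:reveal}
\text{if $\bar a(\theta)$ does not hit key $D$, then }\|\nabla J(\theta)\|^2\ge4\epsilon .
\end{equation}

\subsection{The adversary}

Draw the keys independently and uniformly. Define
\[
S_0=\max\Big\{f\sqrt{\frac B{16\kappa}},\ \frac{f^2B}{16\kappa K}\Big\},\qquad N_0=\frac{DB}8,\qquad N=\frac D{12}\max\{B,S_0\}.
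\]

\begin{lemma}\label{lem:hide}
Suppose that the server never makes more than $N_0$ queries, and the agents never make more than $N$ in total. Then there is an adversary against which $\bar a(\hat\theta)$ hits key $D$ with probability at most $1/4$.
\end{lemma}

\begin{proof}
If $S_0\le B$, we use no faults and regard every query as a server query. There are then at most $DB/4$ server queries and no rounds. If $S_0>B$, then $f>4\sqrt{\kappa B}$ or $f^2>16\kappa K$. In either case $f\ge6\kappa$. The argument below covers both situations.

A faulty agent will follow the protocol on fabricated answers, and will remember those answers as its own. Fix all coins of the protocol, including those used to sample actions. Then each agent's behavior in a round is a decision tree of depth $b_k$, determined by the earlier answers. Rounds without queries can be ignored.

\emph{An ideal process.} Keep a counter $j$, initially $1$. A query of the server or of an unmarked agent is called \emph{genuine}. Each genuine query receives a level $\lambda$ and is answered according to $r^\lambda$. The rules are as follows.
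\begin{itemize}
\item A server query has level $j$. After $B$ server queries at the same level, increase $j$ by one.
\item For a round, put $S=\sum_kb_k$ and $\beta_k=\min\{1,2\delta\sqrt{\kappa b_k}\}$. The round is \emph{light} if $\sum_k\beta_k\le f/2$. In a light round, mark each agent $k$ independently with probability $\beta_k$. Genuine queries have level $j$. A marked agent receives answers drawn from the law $\mathbb Q_{\omega_j}$ of Lemma~\ref{lem:env}(b), applied to its tree. The counter does not change.
\item Otherwise the round is \emph{heavy}. Mark the agents with $b_k>S/f$, of which there are fewer than $f$, and give them all-zero answers. The $i$-th query of an unmarked agent has level $j+\lceil i/B\rceil$. Afterwards, increase $j$ by $\lceil S/(fB)\rceil+1$. The new counter exceeds all levels used in the round.
\end{itemize}
Treat $\bar a(\hat\theta)$ as one last genuine query, whose level is the final counter.

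The point of a light round is this. Given the earlier answers and all keys, and averaging over the marks, the agents' answer strings are independent with the laws $\bar{\mathbb P}$ of Lemma~\ref{lem:env}(b). These laws involve only $\omega_1,\dots,\omega_{j-1}$. The rest of the process depends on the answers and not on the marks.

\emph{The counter stays at most $D$.} We have $\sum_k\sqrt{b_k}\le\min\{S,\sqrt{KS}\}$. So a heavy round satisfies $\min\{S,\sqrt{KS}\}>f\sqrt{B/(16\kappa)}$, that is, $S>S_0$. As $S_0\le fB$, the round increases the counter by at most $S/(fB)+2\le3S/S_0$. Server queries therefore contribute at most $D/4$ to the counter, and so do heavy rounds. The counter never exceeds $1+D/2\le D$.

\emph{No key is hit too early.} Number the queries by step, and within a round by agent. Fix a query number $s$ and a key index $i$. Let $\mathcal E_{s,i}$ be the event that query $s$ exists, is genuine, has level at most $i$, and hits key $i$. We claim that
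\begin{equation}\label{eq:guess}
\Pr(\mathcal E_{s,i})\le2^{-\kappa}e^{2\sqrt\kappa}.
\end{equation}
To prove this, we build a guesser for $\omega_i$ that knows $\omega_1,\dots,\omega_{i-1}$ and can query $r^i$. It simulates the answers of the ideal process up to query $s$.
\begin{itemize}
\item It gives up before any earlier step that would raise the counter above $i$. It can recognize such a step from the quotas and the count of server queries.
\item It simulates light rounds from the laws $\bar{\mathbb P}$, and all queries of level below $i$, without its oracle. This includes every completed heavy round.
\item If query $s$ lies in a heavy round, it simulates only the agent making that query. It gives up if that agent is marked or the query has level above $i$.
\end{itemize}
Finally, it outputs the signs of register $i\bmod7$ of query $s$. It succeeds with probability at least $\Pr(\mathcal E_{s,i})$.

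The oracle is needed only for server queries of level $i$, or for one agent's level-$i$ queries in the final heavy round. Each group has at most $B$ members. The two groups cannot both occur, since levels in a heavy round exceed the counter at its start. So Lemma~\ref{lem:env}(a) with $b=B$ proves \eqref{eq:guess}.

\emph{The real process.} The real adversary keeps the same counter, corrupts the marked agents, and fabricates their answers by the same rules. It abstains if more than $f$ agents are marked. To fabricate an agent's answers it needs only the keys and that agent's instructions, memory and coins. Genuine queries are now answered according to $r$.

Couple the two processes through common random numbers. By (T1), they agree unless some $\mathcal E_{s,i}$ occurs or some light round has more than $f$ marks. By Chernoff's bound, the latter has probability at most $e^{-f/6}\le e^{-\kappa}$ per round. Outside these events the output, whose level is at most $D$, does not hit key $D$. Their total probability is at most
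\[
(N_0+N+1)\,D\,2^{-\kappa}e^{2\sqrt\kappa}+Ne^{-\kappa}.
\]
Here $D\le\epsilon^{-1/2}$ and $N_0,N\le KDB=O(K\epsilon^{-3/2})$, uniformly in $C_1$. So this is at most $1/4$ when $C_1$ is large enough.
\end{proof}

\subsection{Completing the proof}

Suppose that $n_0\le N_0/8$ and $Kn\le N/8$. Stop the protocol, with an arbitrary output, before any step that would exceed the budgets of Lemma~\ref{lem:hide}. Let the adversary of that lemma abstain from this point on in the original protocol. By Markov's inequality, the stop occurs with probability at most $1/4$. So with probability at least $1/2$, the original output does not hit key $D$. By \eqref{eq:reveal}, $\E\|\nabla J(\hat\theta)\|^2\ge2\epsilon$ on average over the keys, and hence for some instance. This is a contradiction.

Therefore $n_0>N_0/8$ or $n>N/(8K)$. The stated bounds follow from
\[
DB\asymp\frac1{\epsilon^{3/2}\kappa^{17/2}},\qquad \frac{DS_0}K\asymp\frac{\alpha}{\epsilon\,\kappa^{13/2}}+\frac{\alpha^2}{\epsilon^{3/2}\kappa^{19/2}},\qquad\kappa\asymp\ell .
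\]

The marks depend only on the quotas and on independent coins, as claimed. Finally, suppose that all quotas within each round are equal. In a light round $\beta_k\le\alpha/2$, and Lemma~\ref{lem:env}(b) lets us mark with probability exactly $\alpha/2$. In a heavy round no agent has $b_k>S/f$, so the randomly failing agents may simply behave honestly. They may do the same throughout when $S_0\le B$. This proves the last statement of the theorem.\qed

\section{Useful technical lemmas}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
By \eqref{eq:g} and Assumption~\ref{ass}, $g(\tau|\cdot)$ is bounded by $C_g$ and is Lipschitz with constant $L_g=HMR/(1-\gamma)$. Write $p=p(\tau|\theta)$ and $p'=p(\tau|\theta')$. The transition probabilities cancel in $p/p'$, so the hyperbolic tangent in \eqref{eq:diff} equals $(p-p')/(p+p')$. Hence
\[
\frac{p+p'}2\,g(\tau|\theta,\theta')=p\,g(\tau|\theta)-p'g(\tau|\theta').
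\]
Integrating over $\tau$ gives the mean. The hyperbolic tangent is at most $HG\|\theta-\theta'\|/2$ in absolute value. So the norm is at most $(L_g+HGC_g)\|\theta-\theta'\|=L\|\theta-\theta'\|$.
\end{proof}

The last lemma uses the notation of Appendix~\ref{app:lower}. The quantity $\ln\Gamma$ in its proof is the maximal leakage of \cite{iwk}.

\begin{lemma}\label{lem:env}
Fix $j$, the keys $\omega_1,\dots,\omega_{j-1}$, and a strategy that makes $b$ adaptive queries to $r^j$.
\begin{enumerate}
\item[(a)] If $\omega_j$ is uniform, the strategy guesses it with probability at most $2^{-\kappa}e^{2\delta\sqrt{\kappa b}}$, even if it is randomized.
\item[(b)] Let the strategy be deterministic, and let $\mathbb P_o$ be the law of its answers when $\omega_j=o$. For each $\beta$ with $\min\{1,2\delta\sqrt{\kappa b}\}\le\beta\le1$, there are laws $\bar{\mathbb P}$ and $\mathbb Q_o$ such that $(1-\beta)\mathbb P_o+\beta\mathbb Q_o=\bar{\mathbb P}$ for every $o$.
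\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $b\ge1$ and, by conditioning on its coins, that the strategy is deterministic. Let $\Gamma=\sum_{y\in\{0,1\}^b}\max_o\mathbb P_o(y)$. We first show that $\ln\Gamma\le2\delta\sqrt{\kappa b}$. If $b\delta^2>\kappa$, this follows from $\Gamma\le2^\kappa$.

Otherwise let $\lambda=\sqrt{\kappa/(b\delta^2)}\ge1$. Fix a reference key $o_*$, write $\E_*$ for expectation under $\mathbb P_{o_*}$, and let $\mathcal L_o=\mathbb P_o/\mathbb P_{o_*}$. Each possible answer has conditional probability at least $1/4$. So by (T2), $\mathcal L_o=\prod_{i\le b}(1+\xi_i)$, where the $\xi_i$ are martingale differences under $\mathbb P_{o_*}$ with $|\xi_i|\le\delta$. Hoeffding's lemma gives $\E_*\mathcal L_o^\lambda\le\E_*e^{\lambda\sum_i\xi_i}\le e^{\lambda^2\delta^2b/2}$. Consequently
\[
\Gamma=\E_*\max_o\mathcal L_o\le\Big(\sum_o\E_*\mathcal L_o^\lambda\Big)^{1/\lambda}\le\exp\Big(\frac\kappa\lambda+\frac{\lambda\delta^2b}2\Big)\le e^{2\delta\sqrt{\kappa b}} .
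\]
For (a), a guess $\hat o(y)$ succeeds with probability $2^{-\kappa}\sum_y\mathbb P_{\hat o(y)}(y)\le2^{-\kappa}\Gamma$. For (b), set $\bar{\mathbb P}=\Gamma^{-1}\max_o\mathbb P_o$. Since $\Gamma^{-1}\ge1-\beta$, the measure $\mathbb Q_o=(\bar{\mathbb P}-(1-\beta)\mathbb P_o)/\beta$ is a probability law.
\end{proof}

\end{document}
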